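\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of Robust Matching with Distance Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two point clouds can be matched by comparing the distributions of distances seen from their points. Hur and Khoo gave a guarantee that this procedure tolerates noise and outlier components in sub-Gaussian mixtures. We give a shorter, self-contained proof under the same separation condition, with the same constants. A single Gaussian integral controls both the noise and the sampling error, so that no covering argument, ordering of centers, or multinomial inequality is needed. The original statement requires one correction, as we show by a counterexample: a point can be matched correctly only if its component occurs in the other sample. We prove the guarantee simultaneously for all such points of the common components.
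\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems in shape analysis and imaging ask which parts of two objects correspond. The objects are usually recorded in unrelated coordinate systems, which makes it natural to describe a point by its distances to the rest of its own object. Shape contexts \citep{belongie} are an early descriptor in this spirit. The distribution of these distances, now called the distance profile, was used by \citet{memoli} to bound the Gromov-Wasserstein distance from below. It also serves as a tool for inference in metric spaces \citep{dubey}, and degree profiles play a similar role in graph matching \citep{ding}.

\citet{hk} analyze the procedure that sends each source point to the target point with the closest profile. Their main result, Theorem 3,\footnote{All references to statements and proofs in \cite{hk} are to the arXiv version.} says that the common components of two sub-Gaussian mixtures are matched correctly once the profiles of the centers are sufficiently separated. Its proof tracks four error terms and uses four lemmas. The sampling error is handled by sorting the centers, reducing the Wasserstein distance to partial sums of weights, and applying a maximal inequality for multinomial vectors. The noise is handled by a net of the unit ball and a union bound over pairs of points. Later work studies cluster-aware couplings \citep{samberg} and higher-order profiles \citep{hkw}, but we know of no other proof of this theorem.

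This paper proves the theorem with two error terms and one lemma, whose proof is a single line. The idea is to fix a radius and look at the difference of two empirical distribution functions at that radius. This difference is a sub-Gaussian scalar, just as the noise is a sub-Gaussian vector. Hence, one exponential moment bound applies to both, in dimensions $1$ and $d$, and it produces the two thresholds in the original separation condition. The radius is removed by averaging, so no maximal inequality over radii, such as that of \cite{massart}, is required.

One point of the statement has to change. As printed, Theorem 3 of \cite{hk} is false, since a rare component may appear in the source sample and not in the target sample (Example \ref{ex:missing}). We keep its hypotheses and prove its conclusion for every point to which it applies and for which a correct match exists. No procedure can succeed on the remaining points.

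The ingredients are known. The comparison of points with their centers and the cancellation of the common components come from \cite{hk}. Integration against an auxiliary Gaussian vector is a classical device, which we take from \citet{hsu}. Integrating pointwise bounds on empirical distribution functions is standard in one-dimensional transport; see \cite{bobkov}. Our contribution is the shorter route through these ingredients, together with the correction.

\paragraph{Organization} Section \ref{sec:foundations} recalls the elementary facts we use. Section \ref{sec:main} states the robustness theorem, gives the counterexample, and states the noise stability theorem of \cite{hk}, which follows from the same argument. Appendix \ref{sec:proofs} contains the proofs, and Appendix \ref{sec:lemma} contains the lemma.

\paragraph{Notation} We write $[k] = \{1, \ldots, k\}$, $a \wedge b = \min\{a, b\}$, and $a \vee b = \max\{a, b\}$. The Euclidean norm is $\|\cdot\|$, the unit mass at $z$ is $\delta_z$, and the Wasserstein-1 distance is $W_1$.

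\section{Foundations: Distance Profiles and Sub-Gaussian Vectors}
\label{sec:foundations}

\subsection{Distance Profiles}

\begin{definition}
Given points $X_1, \ldots, X_n$ and $Y_1, \ldots, Y_m$ in $\R^d$, the cost of matching $X_i$ to $Y_j$ is
\begin{equation*}
    W(i, j) := W_1\bigg(\frac{1}{n} \sum_{\ell = 1}^{n} \delta_{\|X_i - X_\ell\|}, \, \frac{1}{m} \sum_{\ell = 1}^{m} \delta_{\|Y_j - Y_\ell\|}\bigg).
\end{equation*}
The two measures being compared are the distance profiles of $X_i$ and $Y_j$.
\end{definition}

The only fact we need about $W_1$ is the classical formula \citep{vallender}
\begin{equation}
    \label{eq:cdf}
    W_1(P, Q) = \int_\R |F_P(r) - F_Q(r)| \, \mathrm{d} r
\end{equation}
for probability measures $P, Q$ on $\R$ with distribution functions $F_P, F_Q$. In particular, shifting each atom of a discrete probability measure by at most $h$ moves it by at most $h$ in $W_1$. If every point moves by at most $M$, then every pairwise distance, and hence every profile, moves by at most $2M$. By the triangle inequality,
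\begin{equation}
    \label{eq:move}
    \text{moving all points by at most $M$ changes each $W(i, j)$ by at most $4M$.}
\end{equation}

\subsection{Sub-Gaussian Vectors}

\begin{definition}
A random vector $Z \in \R^k$, or its law, is sub-Gaussian with variance proxy $\sigma^2 > 0$ if $\E e^{u^\top (Z - \E Z)} \le e^{\sigma^2 \|u\|^2 / 2}$ for every $u \in \R^k$.
\end{definition}

Multiplying $Z$ by $c$ multiplies the proxy by $c^2$, and proxies add over independent sums. An indicator has proxy $1/4$. This is Hoeffding's lemma \citep{hoeffding}, and it holds because the second derivative of $u \mapsto \log(1 - p + p e^u)$ has the form $q(1 - q) \le 1/4$.

\section{Guarantees for Distance Profile Matching}
\label{sec:main}

\subsection{Partial Matching: Noise and Outlier Components}

We study Algorithm 1 of \cite{hk}, which chooses $\pi(i) \in [m]$ to minimize $W(i, \cdot)$ for each $i \in [n]$. Ties may be broken arbitrarily. The model is also that of \cite{hk}.

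\begin{assumption}
\label{a:mixture}
The source and target laws are mixtures $\mu = \sum_{k = 1}^{t} p_k \mu_k$ and $\nu = \sum_{k = 1}^{s} q_k \nu_k$ on $\R^d$. The components $\mu_k$ and $\nu_k$ have means $\theta_k$ and $\eta_k$, called centers, and are sub-Gaussian with variance proxies at most $\Gamma^2$. There is $K \in [t \wedge s]$ such that $(p_k, \mu_k) = (q_k, \nu_k)$ for all $k \in [K]$.
\end{assumption}

We draw $X_1, \ldots, X_n$ from $\mu$ and $Y_1, \ldots, Y_m$ from $\nu$, all independently, and write $t(i) \in [t]$ and $s(j) \in [s]$ for the component labels of $X_i$ and $Y_j$. Let $R$ be the diameter of the set of all centers, and let $\epsilon = 1 - \sum_{k \in [K]} p_k$ be the outlier mass of either mixture. Separation is measured by
\begin{equation*}
    \Omega := \min_{\substack{\alpha \in [K] \\ \beta \in [s] \setminus \{\alpha\}}} \overline{W}(\alpha, \beta) - R \epsilon,
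    \quad \text{where} \quad
    \overline{W}(\alpha, \beta) := W_1\bigg(\sum_{k = 1}^{t} p_k \delta_{\|\theta_\alpha - \theta_k\|}, \, \sum_{k = 1}^{s} q_k \delta_{\|\eta_\beta - \eta_k\|}\bigg).
\end{equation*}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{a:mixture}, let $\delta \in (0, 1)$ and suppose that
\begin{equation}
    \label{eq:separation}
    \Omega \ge \max\Bigg(8 R \sqrt{\frac{\log K + \log(t + s - 2) + \log \frac{4}{\delta}}{2 (n \wedge m)}}, \; 32 \Gamma \sqrt{2 d + \log \frac{4 (n \vee m)^2}{\delta}}\Bigg).
\end{equation}
Then, with probability at least $1 - \delta / 2$, we have $s(\pi(i)) = t(i)$ for every $i \in [n]$ whose label $t(i)$ lies in $[K]$ and occurs among $s(1), \ldots, s(m)$.
\end{theorem}

Condition \eqref{eq:separation} is exactly the hypothesis of Theorem 3 of \cite{hk}. To compare the conclusions, let $E$ be the event that $s(\pi(i)) = t(i)$ for all $i$ with $t(i) \in [K]$, and let $A$ be the event that all these labels $t(i)$ occur in the target sample. Any map $\pi$ satisfies $E \subset A$, even one chosen with knowledge of the labels. Theorem \ref{thm:main} therefore gives
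\begin{equation}
    \label{eq:sandwich}
    \P(A) - \frac{\delta}{2} \le \P(E) \le \P(A).
\end{equation}
The conclusion printed in \cite{hk} is $\P(E) \ge 1 - \delta$. By \eqref{eq:sandwich}, it holds whenever $\P(A^c) \le \delta / 2$. Since $\P(A^c) \le \sum_{k \in [K]} e^{-m p_k}$, it is enough that $m p_k \ge \log(2K / \delta)$ for all $k \in [K]$. On the other hand, it fails for every procedure when $\P(A^c) > \delta$, which \eqref{eq:separation} does not rule out.

\begin{example}[A Missing Component]
\label{ex:missing}
Take $d = 1$, $t = s = K = 2$, $n = m = 1000$, $\delta = 0.1$, $\Gamma = 10^{-3}$, and
\begin{equation*}
    \mu = \nu = 0.999 \, \mathcal{N}(0, \Gamma^2) + 0.001 \, \mathcal{N}(1, \Gamma^2).
\end{equation*}
Then $R = 1$, $\epsilon = 0$, and $\Omega = 0.998$. The two terms on the right of \eqref{eq:separation} are below $0.41$ and $0.15$, so the condition holds. With $a = 0.999^{1000} \in (0.36, 0.37)$, the second component occurs in the source sample but not in the target sample with probability $(1 - a) a > 0.23$. Hence, $\P(E) < 0.77 < 1 - \delta$.
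\end{example}

\begin{remark}[The Original Proof]
The proof in \cite{hk} uses $A$ tacitly when it takes a minimum over $\{j : s(j) = t(i)\}$. It also bounds the target sampling error only at the centers $\eta_\beta$ with $\beta \in [K]$, although a competing point may have any label in $[s]$. Our proof covers every $\beta \in [s]$ without changing \eqref{eq:separation}.
\end{remark}

\subsection{One-to-One Matching: Fixed Locations}

When the locations are fixed, there is no sampling error. The noise part of our argument then gives Theorem 4 of \cite{hk}, which needs no correction.

\begin{theorem}
\label{thm:noise}
Let $\theta_1, \ldots, \theta_n \in \R^d$, and let $\eta_{\pi^\ast(i)} = T(\theta_i)$ for a rigid transformation $T$ and a permutation $\pi^\ast$ of $[n]$. Let $X_i$ and $Y_i$ be sub-Gaussian with means $\theta_i$ and $\eta_i$ and variance proxies at most $\Gamma^2$. If $\delta \in (0, 1)$ and
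\begin{equation*}
    \Phi := \min_{i \neq j} W_1\bigg(\frac{1}{n} \sum_{k = 1}^{n} \delta_{\|\theta_i - \theta_k\|}, \, \frac{1}{n} \sum_{k = 1}^{n} \delta_{\|\theta_j - \theta_k\|}\bigg) \ge 16 \Gamma \sqrt{2 d + \log \frac{2 n^2}{\delta}},
\end{equation*}
then, with probability at least $1 - \delta$, the only permutation $\pi$ minimizing $\sum_{i = 1}^{n} W(i, \pi(i))$ is $\pi^\ast$.
\end{theorem}

\section{Conclusion}

We have derived both matching guarantees of \cite{hk}, the first with a necessary correction, from the formula \eqref{eq:cdf} and one Gaussian integral. Under the original separation condition, the success probability of distance profile matching is within $\delta / 2$ of that of a procedure that knows the labels. Like the original proof, ours bounds the noise by its largest displacement. We have not examined when averaging over the directions of the noise could weaken the resulting term $\Gamma \sqrt{d}$.

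\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $t = 1$ or $s = 1$, then $p_1 = q_1 = 1$ and all labels agree almost surely. So assume $t, s \ge 2$. Let $N = n \wedge m$, and note that $R \ge \Omega > 0$. For $\alpha \in [K]$ and $\beta \in [s]$, define
\begin{equation*}
    D_{\alpha \beta}(r) = \frac{1}{n} \sum_{\ell = 1}^{n} 1\{\|\theta_\alpha - \theta_{t(\ell)}\| \le r\} - \frac{1}{m} \sum_{\ell = 1}^{m} 1\{\|\eta_\beta - \eta_{s(\ell)}\| \le r\}.
\end{equation*}
By \eqref{eq:cdf}, we have $\overline{W}(\alpha, \beta) = \int_0^R |\E D_{\alpha \beta}|$. If $(t(i), s(j)) = (\alpha, \beta)$, moving all points to their centers turns $W(i, j)$ into $\int_0^R |D_{\alpha \beta}|$. Letting $M$ be the largest of these $n + m$ displacements, \eqref{eq:move} gives
\begin{equation}
    \label{eq:error}
    |W(i, j) - \overline{W}(\alpha, \beta)| \le 4 M + S_{\alpha \beta},
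    \quad \text{where} \quad
    S_{\alpha \beta} = \int_0^R |D_{\alpha \beta}(r) - \E D_{\alpha \beta}(r)| \, \mathrm{d} r.
\end{equation}

Each $D_{\alpha \beta}(r)$ is a weighted sum of independent indicators, with variance proxy $\frac{1}{4n} + \frac{1}{4m} \le \frac{1}{2N}$. By Jensen's inequality and Lemma \ref{lem:gaussian} in dimension $1$,
\begin{equation*}
    \E \exp\bigg(\frac{N S_{\alpha \beta}^2}{2 R^2}\bigg) \le \frac{1}{R} \int_0^R \E \exp\bigg(\frac{N}{2} |D_{\alpha \beta}(r) - \E D_{\alpha \beta}(r)|^2\bigg) \, \mathrm{d} r \le \sqrt{2}.
\end{equation*}
The same lemma in dimension $d$ applies to each point conditionally on its label. Markov's inequality, a union bound, and \eqref{eq:separation} now give
\begin{align}
    \P\Big(\max_{\alpha, \beta} S_{\alpha \beta} \ge \frac{\Omega}{4}\Big)
    & \le \sqrt{2} \, K s \exp\Big(-\frac{N \Omega^2}{32 R^2}\Big)
    \le \frac{\sqrt{2} \, s \, \delta}{4 (t + s - 2)} \le \frac{3 \delta}{8}, \label{eq:sampling} \\
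    \P\Big(4 M \ge \frac{\Omega}{4}\Big)
    & \le (n + m) \, 2^{d / 2} \exp\Big(-\frac{\Omega^2}{(32 \Gamma)^2}\Big)
    \le \Big(\frac{\sqrt{2}}{e^2}\Big)^d \, \frac{\delta}{2} \le \frac{\delta}{8}. \label{eq:noise}
\end{align}
Thus, with probability at least $1 - \delta / 2$, all errors in \eqref{eq:error} are less than $\Omega / 2$.

In $\E D_{\alpha \alpha}(r)$, the $K$ common components cancel and leave a difference of two numbers in $[0, \epsilon]$. Hence, $\overline{W}(\alpha, \alpha) \le R \epsilon$, while $\overline{W}(\alpha, \beta) \ge R \epsilon + \Omega$ for $\beta \neq \alpha$ by the definition of $\Omega$. On the above event, therefore,
\begin{equation*}
    W(i, j) < R \epsilon + \frac{\Omega}{2} < W(i, j') \quad \text{whenever} \quad s(j) = t(i) \in [K] ~ \text{and} ~ s(j') \neq t(i).
\end{equation*}
If such a $j$ exists, every minimizer of $W(i, \cdot)$ has label $t(i)$.
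\end{proof}

\begin{remark}
As in \cite{hk}, one may replace $\Omega$ in \eqref{eq:separation} by the smallest gap $\overline{W}(\alpha, \beta) - \overline{W}(\alpha, \alpha)$ over $\alpha \in [K]$ and $\beta \in [s] \setminus \{\alpha\}$. Indeed, \eqref{eq:sampling} and \eqref{eq:noise} hold for any number $\Omega$ satisfying \eqref{eq:separation}, and errors below half of this gap keep every correct match cheaper than every incorrect one.
\end{remark}

\subsection{Proof of Theorem \ref{thm:noise}}

\begin{proof}
Let $M$ be the largest distance between one of the $2n$ points and its mean. By Lemma \ref{lem:gaussian}, Markov's inequality, and a union bound,
\begin{equation*}
    \P\Big(4 M \ge \frac{\Phi}{2}\Big) \le 2 n \cdot 2^{d / 2} \exp\Big(-\frac{\Phi^2}{(16 \Gamma)^2}\Big) \le \delta.
\end{equation*}
Since $T$ preserves distances, the noiseless value of $W(i, j)$ is $0$ for $j = \pi^\ast(i)$ and at least $\Phi$ otherwise. When $4 M < \Phi / 2$, \eqref{eq:move} shows that $\pi^\ast(i)$ is the unique minimizer of $W(i, \cdot)$ for every $i$. Then $\pi^\ast$ is the unique minimizer of the sum.
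\end{proof}

\section{Lemma}
\label{sec:lemma}

The following bound is standard; see Remark 2 of \cite{hsu} and the proof after it for the method.

\begin{lemma}
\label{lem:gaussian}
If $Z \in \R^k$ is sub-Gaussian with variance proxy $\sigma^2$, then $\E \exp\big(\|Z - \E Z\|^2 / (4 \sigma^2)\big) \le 2^{k / 2}$.
\end{lemma}

\begin{proof}
Let $G \sim \mathcal{N}(0, I_k)$ be independent of $Z$. Integrating the second expression below over $G$ gives the first, and integrating it over $Z$ gives the inequality:
\begin{equation*}
    \E \exp\bigg(\frac{\|Z - \E Z\|^2}{4 \sigma^2}\bigg) = \E \exp\bigg(\frac{G^\top (Z - \E Z)}{\sqrt{2} \, \sigma}\bigg) \le \E \exp\bigg(\frac{\|G\|^2}{4}\bigg) = 2^{k / 2}. \qedhere
\end{equation*}
\end{proof}

\end{document}
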